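# A Short Proof of the Bootstrap Approximation for Smoothed Nearest Neighbor Regression Estimates

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be a pair of real random variables such that $X$ has a continuous distribution function and $\mathbb E Y^4<\infty$. We give a short proof of Dikta's theorem that the bootstrap almost surely approximates the distribution of the smoothed nearest neighbor estimate of $\mathbb E(Y\mid X=x_0)$, for almost every $x_0$. The kernel need only be Lipschitz with compact support, and the bandwidths need only satisfy $a_n\to0$ and $\sum n^{-2}a_n^{-4}<\infty$. The distribution functions are approximated uniformly when the limit variance is positive. An example shows that this proviso, tacit in the original proof, cannot be omitted.

*Key words and phrases:* bootstrap, nearest neighbor regression, rank weights, almost sure convergence.

## 1. Introduction and Main Results

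Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ with distribution function (d.f.) $H$. Write $F$ and $\mu$ for the d.f. and the law of $X$, and $m(x)=\mathbb E(Y\mid X=x)$ for the regression function. Let $H_n$ and $F_n$ be the empirical counterparts of $H$ and $F$. Given a kernel $K$ and bandwidths $a_n>0$, Yang [11] proposed to estimate $m(x_0)$ by

$$m_n(x_0):=a_n^{-1}\int y\,K\Big(\frac{F_n(x_0)-F_n(x)}{a_n}\Big)\,H_n(dx,dy).\tag{1.1}$$

Let $\bar m_n(x_0)$ be the same expression with $H,F$ in place of $H_n,F_n$. Let $m_n^*(x_0)$ be the same expression with $H_n^*,F_n^*$, the empirical d.f.'s of $n$ independent draws from $H_n$. Probability and expectation given the data are denoted by $\mathbb P^*$ and $\mathbb E^*$. Put

$$Z_n:=(na_n)^{1/2}\big(m_n(x_0)-\bar m_n(x_0)\big),\qquad Z_n^*:=(na_n)^{1/2}\big(m_n^*(x_0)-m_n(x_0)\big),$$

$$\sigma_0^2:=\operatorname{Var}(Y\mid X=x_0)\int K^2(u)\,du .$$

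For smooth kernels, Stute [9] proved that $Z_n$ is asymptotically $\mathcal N(0,\sigma_0^2)$, and Dikta [2] proved that the conditional law of $Z_n^*$ almost surely approximates the law of $Z_n$. Dikta's proof is the only one known to us. It expands $K$ to second order and treats the resulting terms in ten lemmas. It draws on oscillation bounds for empirical processes [8], the law of the iterated logarithm, a moment bound for $V$-statistics, and the limit theorems of [9, 10].

The proof below uses none of these results and does not expand the kernel. One decomposition handles $Z_n$ and $Z_n^*$ together.

**THEOREM.** *Let $F$ be continuous and $\mathbb E Y^4<\infty$. Suppose that*

$$K\text{ is Lipschitz continuous and has compact support},\tag{1.2}$$

$$a_n\to0,\qquad \sum_n n^{-2}a_n^{-4}<\infty.\tag{1.3}$$

*Then the following hold, where $\mathcal N(0,0)$ is the unit mass at zero.*

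(i) *For $\mu$-a.e. $x_0$, the law of $Z_n$ converges weakly to $\mathcal N(0,\sigma_0^2)$.*

(ii) *With probability one, for $\mu$-a.e. $x_0$, the $\mathbb P^*$-law of $Z_n^*$ converges weakly to $\mathcal N(0,\sigma_0^2)$.*

(iii) *With probability one, for $\mu$-a.e. $x_0$ with $\sigma_0^2>0$,*

$$\sup_{z\in\mathbb R}\big|\mathbb P^*(Z_n^*\le z)-\mathbb P(Z_n\le z)\big|\to0.\tag{1.4}$$

The hypotheses of [2] imply ours. They ask in addition that $K$ be twice continuously differentiable, nonnegative, symmetric and decreasing away from zero, that $m\circ F^{-1}$ be continuous near $F(x_0)$, and that $a_n$ obey three further rate conditions. Here $F^{-1}$ is the quantile function.

The condition $\sigma_0^2>0$ does not appear in the statement in [2], but the proof there uses it when it appeals to the continuity of the limit d.f. Section 3 shows that without it (1.4) can fail under all the hypotheses of [2].

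The versions needed for confidence intervals [2, Corollaries 1 and 2] follow quickly.

**COROLLARY.** *Suppose in addition that $K$ is symmetric with $\int K=1$, that $m\circ F^{-1}$ is twice continuously differentiable on an open set $U\subset(0,1)$, and that $na_n^5\to0$. Then, for $x_0$ restricted by $F(x_0)\in U$, the theorem remains true with $m(x_0)$ in place of $\bar m_n(x_0)$. It still holds if, moreover, $m_n(x_0)$ and $m_n^*(x_0)$ are each divided by the sum of their weights.*

*Remark.* The idea of the proof is as follows. Sampling or resampling changes the values of $K$ in (1.1) by $O_P((na_n)^{-1/2})$, and only near $x_0$. To see the effect of this change, write

$$Y_i=m(x_0)+\big(m(X_i)-m(x_0)\big)+\varepsilon_i .$$

The first part produces a Riemann sum, and the second is small on average near $x_0$. For the third we condition on the $X_i$ and the resampling counts, *rather than on the data*. The errors $\varepsilon_i$ then remain independent and centered. Their contribution has a fourth moment of order $n^{-2}a_n^{-4}$, which is summable by (1.3). This gives the almost sure statement.

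The separate devices are familiar. Conditioning on the covariates goes back at least to Bhattacharya [1], and the same split into regression and error parts is used for nearest neighbors in, for example, Portier [6]. The description of the bootstrap by multinomial counts is Efron's [4]. The leading term $S$ below is the one identified in [9, 2]. The martingale in Lemma 1 is standard (see [7]), and summing fourth moments is Cantelli's argument for the strong law. For related work on the conditional empirical process associated with (1.1), see Horváth and Yandell [5].

## 2. Lemmas and Proofs

Besides textbook facts, we use the Dvoretzky–Kiefer–Wolfowitz inequality [3]: for an absolute constant $C$,

$$\mathbb P(\|F_n-F\|>t)\le Ce^{-2nt^2},\qquad t>0,\tag{2.1}$$

where $\|\cdot\|$ is the supremum norm. We also note that, for independent centered $\xi_1,\dots,\xi_n$ with finite fourth moments, expanding the powers gives

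$$\mathbb E\Big(\sum\xi_i\Big)^4\le3\,\mathbb E\Big(\sum\xi_i^2\Big)^2\le3n\sum\mathbb E\xi_i^4 .\tag{2.2}$$

*Reductions.* The quantity $\mathbb P^*(Z_n^*\le z)$ is jointly measurable in the data and $x_0$, and the convergence in (ii) can be tested at rational $z\neq0$. By Fubini's theorem we may therefore fix $x_0$ and let the exceptional event depend on it.

Almost surely the $F(X_i)$ differ from each other and from $F(x_0)$. Replacing $X_i$ and $x_0$ by $F(X_i)$ and $F(x_0)$ then leaves $Z_n$ and $Z_n^*$ unchanged. It also preserves conditional moments, since $X=F^{-1}(F(X))$ a.s. So we assume that $X$ is uniform on $(0,1)$.

Replacing $K(u)$ and $a_n$ by $cK(cu)$ and $ca_n$ multiplies $Z_n$, $Z_n^*$ and $\sigma_0$ by $c^{1/2}$. So we also assume that $K(u)=0$ for $|u|\ge1$. Let $L$ be a Lipschitz constant of $K$.

Almost every point of $(0,1)$ is a Lebesgue point of both $m$ and $\mathbb E(Y^2\mid X=\cdot)$. Fix such an $x_0$ and write

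$$m_0=m(x_0),\qquad a=a_n,\qquad h=na,\qquad I=[x_0-3a,\,x_0+3a].$$

We take $n$ so large that $I\subset(0,1)$; in particular $a<1/4$. Condition (1.3) says that

$$\sum_n n^2h^{-4}<\infty,\qquad\text{whence}\quad nh^{-2}\to0\quad\text{and}\quad h\to\infty.\tag{2.3}$$

We identify each d.f. with its measure. For a d.f. $G$ on the line, put

$$K_G(x):=K\Big(\frac{G(x_0)-G(x)}{a}\Big),\qquad A_G:=\{x:|G(x)-G(x_0)|\le2a\},\qquad \kappa(G):=a^{-1}\int K_G\,dG .$$

Note that $K_G$ vanishes outside $A_G$, and that $\kappa(F)=\int K$.

The first lemma bounds the change in the weights.

**LEMMA 1.** *Let $\hat G$ be the empirical d.f. of $n$ independent draws from an arbitrary d.f. $G$, and let $0<\lambda\le h^{1/2}$. With probability at least $1-8\lambda^{-2}$,*

$$|K_{\hat G}(x)-K_G(x)|\le L\lambda h^{-1/2}\,1_{A_G}(x)\qquad\text{for all }x.\tag{2.4}$$

*Proof.* We may take $\hat G=\Gamma\circ G$, where $\Gamma$ is the empirical d.f. of $n$ independent uniform variables. The process $(\Gamma(r)-r)/(1-r)$, $0\le r<1$, is a martingale, because $1_{\{\eta>r\}}/(1-r)$ is one for uniform $\eta$. Its variance at $r=2a$ is $2a/(n(1-2a))\le4a/n$. The Kolmogorov–Doob maximal inequality gives

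$$\mathbb P\Big(\sup_{0\le r\le2a}|\Gamma(r)-r|>\lambda ah^{-1/2}\Big)\le4\lambda^{-2}.$$

Rotation and reflection modulo one preserve the uniform law, so the same bound holds for the increments of $\Gamma$ on either side of $s:=G(x_0)$. Thus, with probability at least $1-8\lambda^{-2}$,

$$|\Gamma(u)-\Gamma(s)-(u-s)|\le\lambda ah^{-1/2}\le a\qquad\text{for all }u\in[0,1]\text{ with }|u-s|\le2a .$$

For $x\in A_G$, the Lipschitz condition now gives (2.4). If $G(x)>s+2a$, then $\hat G(x)-\hat G(x_0)\ge\Gamma(s+2a)-\Gamma(s)\ge a$, so both weights vanish. The case $G(x)<s-2a$ is symmetric. ∎

The second lemma shows that the sum of the weights is nearly constant, in spite of the ties in the bootstrap sample. Let $M_i$ be the number of times the $i$th observation is resampled. The vector $(M_1,\dots,M_n)$ is multinomial and independent of the data. Each $M_i$ is binomial $(n,1/n)$. Its factorial moments are at most one, so $\mathbb EM_i^4\le15$.

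**LEMMA 2.** *For almost every data sequence, $h^{1/2}(\kappa(F_n)-\int K)\to0$, and $h^{1/2}(\kappa(F_n^*)-\int K)\to0$ in $\mathbb P^*$-probability.*

*Proof.* Let $G$ be a discrete d.f. with masses $p_1,\dots,p_k$, listed from left to right, and with $a\le G(x_0)\le1-a$. The function $f(u)=K((G(x_0)-u)/a)$ has total variation at most $2L$. Moreover,

$$a\kappa(G)=\sum_jp_j\,f(p_1+\dots+p_j)$$

is a Riemann sum for $\int_0^1f=a\int K$. Hence $|\kappa(G)-\int K|\le2La^{-1}\max_jp_j$.

Since $F_n(x_0)\to x_0$ a.s., this bound eventually applies to $F_n$. It applies to $F_n^*$ with $\mathbb P^*$-probability tending to one, because $F_n^*(x_0)$ has conditional mean $F_n(x_0)$ and variance at most $1/n$. The two quantities in the lemma are then bounded in modulus by $2Lh^{-1/2}$ and $2Lh^{-1/2}\max_iM_i$. Finally,

$$\mathbb E^*\big(h^{-1/2}\max_iM_i\big)^4\le15nh^{-2}\to0.\qquad∎$$

The last lemma identifies two local averages.

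**LEMMA 3.** *For $(Q,G)=(H,F)$, and almost surely for $(Q,G)=(H_n,F_n)$,*

$$a^{-1}\int(y-m_0)^2K_G^2(x)\,Q(dx,dy)\to\sigma_0^2,\qquad a^{-1}\int_{A_G}|m-m_0|\,dG\to0 .$$

*Proof.* By the choice of $x_0$, the relations

$$\begin{gathered}
a^{-1}\int(y-m_0)^2K_F^2(x)\,dQ\to\sigma_0^2,\qquad a^{-1}\int(y-m_0)^21_I(x)\,dQ=O(1),\\
a^{-1}\int|m(x)-m_0|\,1_I(x)\,dQ\to0
\end{gathered}\tag{2.5}$$

hold for $Q=H$. As $A_F\subset I$, this settles the first case.

For $Q=H_n$, each expression in (2.5) has the form $h^{-1}\sum_{i\le n}V_if_n(X_i)$. Here the pairs $(X_i,V_i)$ are i.i.d., $V_i\ge0$, $\mathbb EV_1^2<\infty$, and the $f_n$ are nonrandom and uniformly bounded. Replace $V_i$ by $V_i1_{\{V_i\le\sqrt n\}}$. Almost surely this does not change the sum for large $n$, since $\max_{i\le n}V_i^2/n\to0$. It changes the expectation of the expression by $O(a^{-1}n^{-1/2})=o(1)$.

The truncated summands, once centered, are i.i.d. variables $\xi_i$ with $\mathbb E\xi_i^2=O(1)$ and $\mathbb E\xi_i^4=O(n)$. The first inequality in (2.2) gives

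$$\mathbb E\Big(h^{-1}\sum\xi_i\Big)^4\le3h^{-4}\big(n\,\mathbb E\xi_1^4+n^2(\mathbb E\xi_1^2)^2\big)=O(n^2h^{-4}).$$

This is summable, so (2.5) holds almost surely for $Q=H_n$.

By (2.1), (1.3), the bound $e^{-t}\le2t^{-2}$ and the Borel–Cantelli lemma, $\|F_n-F\|/a\to0$ a.s. Hence eventually $A_{F_n}\subset I$ and $|K_{F_n}^2-K_F^2|\le o(1)\,1_I$. The second case now follows from (2.5). ∎

*Proof of the theorem.* We prove (i) and (ii) together, reading the symbols as follows.

| | $Q,\ G$ | $\hat Q,\ \hat G$ | $W_i$ | $\hat Z$ | $\hat{\mathbb P},\ \hat{\mathbb E}$ |
|---|---|---|---|---|---|
| (i) | $H,\ F$ | $H_n,\ F_n$ | $1$ | $Z_n$ | $\mathbb P,\ \mathbb E$ |
| (ii) | $H_n,\ F_n$ | $H_n^*,\ F_n^*$ | $M_i$ | $Z_n^*$ | $\mathbb P^*,\ \mathbb E^*$ |

In both cases $\hat Q$ puts mass $W_i/n$ at $(X_i,Y_i)$, and under $\hat{\mathbb P}$ it is the empirical law of $n$ independent draws from $Q$. In case (ii), limits are asserted for almost every data sequence.

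Put $\psi(x,y)=(y-m_0)K_G(x)$, $\Delta_i=K_{\hat G}(X_i)-K_G(X_i)$ and $\varepsilon_i=Y_i-m(X_i)$. Then we have the identity $\hat Z=S+R_1+R_2+R_3$, where

$$\begin{aligned}
S&=h^{1/2}a^{-1}\int\psi\,d(\hat Q-Q),& R_1&=h^{1/2}m_0\big(\kappa(\hat G)-\kappa(G)\big),\\
R_2&=h^{-1/2}\sum_{i=1}^nW_i\Delta_i\big(m(X_i)-m_0\big),\qquad& R_3&=h^{-1/2}\sum_{i=1}^nW_i\Delta_i\varepsilon_i .
\end{aligned}$$

*The leading term.* Under $\hat{\mathbb P}$, $S$ is a sum of $n$ centered i.i.d. terms, and its variance is

$$a^{-1}\int\psi^2\,dQ-a^{-1}\Big(\int\psi\,dQ\Big)^2 .$$

By Cauchy–Schwarz, the second term is at most $G(A_G)\le4a+1/n$ times the first. So the variance tends to $\sigma_0^2$ by Lemma 3. The fourth moments of the $n$ terms add up to at most

$$16\|K\|^4\,nh^{-2}\int(y-m_0)^4\,dQ .$$

This tends to zero by (2.3) and, in case (ii), the strong law of large numbers. Lyapunov's theorem, or Chebyshev's inequality if $\sigma_0=0$, shows that the $\hat{\mathbb P}$-law of $S$ tends to $\mathcal N(0,\sigma_0^2)$.

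*The remainders.* By Lemma 2, $R_1\to0$ in $\hat{\mathbb P}$-probability.

Fix an integer $\lambda\ge1$, and let $B_n$ be the event that $|\Delta_i|\le L\lambda h^{-1/2}1_{A_G}(X_i)$ for all $i\le n$. By Lemma 1, $\hat{\mathbb P}(B_n)\ge1-8\lambda^{-2}$ for large $n$. By Lemma 3,

$$\hat{\mathbb E}\big(|R_2|1_{B_n}\big)\le L\lambda a^{-1}\,\hat{\mathbb E}\int_{A_G}|m-m_0|\,d\hat G=L\lambda a^{-1}\int_{A_G}|m-m_0|\,dG\to0.\tag{2.6}$$

For $R_3$ we use the *unconditional* expectation. The $\Delta_i$ and the event $B_n$ are determined by $(X_j,W_j)_{j\le n}$. Given these variables, the $\varepsilon_i$ are independent and centered. Applying (2.2) conditionally, and using that $W_i$ is independent of $\varepsilon_i$, we get

$$\mathbb E\big(R_3^41_{B_n}\big)\le3nh^{-2}\sum_{i=1}^n\mathbb E\big(W_i^4\Delta_i^4\varepsilon_i^41_{B_n}\big)\le45(L\lambda)^4\,\mathbb E(\varepsilon_1^4)\,n^2h^{-4}.$$

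The right side is summable by (2.3). So $\sum_n\hat{\mathbb E}(R_3^41_{B_n})$ has finite expectation and is almost surely finite. In particular,

$$\hat{\mathbb E}\big(R_3^41_{B_n}\big)\to0.\tag{2.7}$$

Outside one null set, (2.6) and (2.7) hold for every integer $\lambda\geq1$. Markov's inequality then gives

$$\limsup_n\hat{\mathbb P}\big(|R_2|+|R_3|>\delta\big)\le8\lambda^{-2}\qquad\text{for all }\delta>0 .$$

Letting $\lambda\to\infty$ proves (i) and (ii).

If $\sigma_0^2>0$, the common limit d.f. is continuous. Both d.f.'s then converge to it uniformly by Pólya's theorem, which proves (iii). ∎

*Proof of the corollary.* After the reduction to uniform $X$, the regression function is twice continuously differentiable near $x_0$. As $K$ is symmetric with integral one,

$$\bar m_n(x_0)-m_0=\int\big(m(x_0-au)-m_0\big)K(u)\,du=O(a^2)=o(h^{-1/2}).$$

This gives the first assertion.

The sums of the weights are $\kappa(F_n)$ and $\kappa(F_n^*)$. By Cauchy–Schwarz and Lemma 3, almost surely

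$$|m_n(x_0)-m_0\kappa(F_n)|^2\le(4+h^{-1})\,a^{-1}\int(y-m_0)^2K_{F_n}^2\,dH_n=O(1).$$

So $m_n(x_0)$ is almost surely bounded, and by (ii) $m_n^*(x_0)$ is bounded in $\mathbb P^*$-probability. By Lemma 2, the divisions change these estimates by $o(h^{-1/2})$, almost surely and in $\mathbb P^*$-probability respectively. The value assigned to a ratio with zero denominator is immaterial. ∎

## 3. An Example with Vanishing Variance

We show that the condition $\sigma_0^2>0$ cannot be removed from (iii). Let $X$ be uniform on $(0,1)$, and take

$$Y\equiv1,\qquad K(u)=(1-u^2)^3\,1_{[-1,1]}(u),\qquad a_n=n^{-1/5}.$$

All hypotheses of the theorem in [2] hold, with $m\circ F^{-1}\equiv1$, and $\sigma_0^2=0$ everywhere. Fix $x_0\in(0,1)$, and put $h=na_n$ and $N=nF_n(x_0)$.

The event $h\le N\le n-h$ has probability tending to one. On it, almost surely,

$$h\,m_n(x_0)=\sum_{j=1}^nK\Big(\frac{N-j}{h}\Big)=\sum_{k\in\mathbb Z}K(k/h),$$

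which is not random. Hence there are constants $z_n$ with $\mathbb P(Z_n=z_n)\to1$.

The bootstrap law has no such atom. Almost surely, for large $n$, there are at least two observations to the right of $x_0$. Let $M'$ and $M''$ be the resampling counts of the first two, from left to right. Condition on the event $M'+M''=2$ and on all other counts. This fixes the contribution of every other observation to $h\,m_n^*(x_0)$. The two selected observations contribute

$$K(1/h)+K(2/h)\quad\text{if }M'=M''=1,\qquad 2K(2/h)\quad\text{otherwise}.$$

These values differ when $h\ge2$, and each has conditional probability $1/2$. Since $M'+M''$ is binomial $(n,2/n)$,

$$\mathbb P^*(Z_n^*=z_n)\le1-\tfrac12\,\mathbb P^*(M'+M''=2)\to1-e^{-2}.$$

The uniform distance between two d.f.'s is at least half the difference of their jumps at any point. Therefore, for every $x_0\in(0,1)$, almost surely

$$\liminf_n\ \sup_z\big|\mathbb P^*(Z_n^*\le z)-\mathbb P(Z_n\le z)\big|\ge\tfrac12e^{-2}.$$

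Thus (1.4) fails here, although both laws converge weakly to the unit mass at zero by (i) and (ii).
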